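# Growth versus Sampling: Counts Cannot Separate Power-law Urn Schemes from Exchangeable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts with a power-law or double power-law behavior are usually explained in one of two ways. The first is growth through a rich-get-richer urn. The second is independent sampling from a random distribution, such as a normalized completely random measure. In this paper, we show that the counts cannot reliably decide between the two. We consider Chinese restaurant processes with a nondecreasing concentration parameter, a class that contains Simon's urn. For every such urn and every sample size $n$, we construct a sampling model under which each table of counts is at least $(1-p_n)/(1+p_n)$ times as likely as under the urn, where $p_n$ is the probability that the $n$th word is new. For Simon's urn with innovation probability $p$, the total variation distance to the nearest sampling model tends to zero if $p<1/5$, and does not if $p\geq 13/14$. The two-stage urn of Gerlach and Altmann is contiguous to a sequence of sampling models. Conversely, counts from the normalized generalized BFRY and beta prime processes are exactly those of a Simon-type urn with a random innovation schedule.

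## 1 Introduction

Simon (1955) explained Zipf's law by a growth mechanism. Each word of a text is new with some probability $p$, and is otherwise a copy of a uniformly chosen earlier word. The explanation has been disputed since Mandelbrot (1959), and the validation of such mechanisms remains a central problem in the study of power-laws (Mitzenmacher, 2005). Later versions let the innovation probability decay (Zanette and Montemurro, 2005). Gerlach and Altmann (2013) let it decay only after a core vocabulary has been exhausted, in order to reproduce the two power-law regimes of large corpora.

Bayesian nonparametrics offers a static explanation: words are drawn independently from a random discrete distribution. The Pitman-Yor (PY) process (Pitman and Yor, 1997) gives one power-law regime. Ayed, Lee and Caron (2019) obtained two regimes by normalizing doubly regularly varying completely random measures (CRMs). They closed by asking how their models relate to the urn of Gerlach and Altmann, and whether other urn schemes provably have the same behavior.

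The two families look incompatible. Urns with innovation are not exchangeable, and they have been advocated for reaching exponents that no fixed exchangeable model attains (Bloem-Reddy et al., 2018). In practice, however, both families are often fitted to a single table of counts, in which the order of the words has been lost.

**Growth and sampling in earlier work.** It is classical that the count of one individual can have the same law under contagion and under heterogeneity (Feller, 1943; Cane, 1977). Preferential attachment can also be represented by conditionally independent draws once the arrival times are given (Berger et al., 2014; Bloem-Reddy and Orbanz, 2017). These draws are not identically distributed, and the arrivals themselves are not explained by sampling. Krioukov and Ostilli (2013) relate growing and static networks with hidden variables. For texts, mechanisms have been compared through the rank plot and the mean and variance of the vocabulary size (Gerlach and Altmann, 2013; Mazzolini et al., 2026). None of these results excludes a finer statistic of the table that would reveal the mechanism.

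In this paper, we compare the laws of the whole table. Our main inequality implies that, for every test based on the counts and every $n$,

$$
\text{power against the urn}\ \leq\ \frac{1+p_n}{1-p_n}\times\text{level under iid sampling}, \tag{1}
$$

where $p_n$ is the probability that the last word is new. We then show that for Simon's urn with $p<1/5$ no test does asymptotically better than a coin toss, and that this fails for $p$ close to one. We also treat the urn of Gerlach and Altmann, and networks. Finally, we represent the double power-law models of Ayed, Lee and Caron as urns, which answers their questions in both directions. Proofs are given in Appendix B.

## 2 Background on sampling models and urn schemes

Let $X_1,\ldots,X_n$ be a sequence of words. Write $K_n$ for the number of distinct words, $m_n=(m_{n,(1)},\ldots,m_{n,(K_n)})$ for their ranked counts, and $K_{n,j}$ for the number of words with count $j$.

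**Sampling models.** Let $\mathcal E_n$ be the set of laws of $m_n$ obtained when $X_1,\ldots,X_n$ are iid given a random probability measure $P$, with an arbitrary prior. By Kingman's theorem, these are the laws of the block sizes of infinite exchangeable partitions restricted to $\{1,\ldots,n\}$ (Pitman, 2006).

Suppose that $P$ is a normalized CRM with Lévy density $\rho$ and a diffuse base distribution $H$. A given partition into blocks of sizes $m_1,\ldots,m_k$ then has probability

$$
\frac1{\Gamma(n)}\int_0^\infty u^{n-1}e^{-\psi(u)}\prod_{j=1}^k\kappa(m_j,u)\,du, \tag{2}
$$

where $\psi(u)=\int(1-e^{-uw})\rho(w)dw$ and $\kappa(m,u)=\int w^me^{-uw}\rho(w)dw$ (James, Lijoi and Prünster, 2009).

**Definition 2.1 (Growing restaurant).** Let $\sigma\in[0,1)$ and $0\leq\theta_2\leq\theta_3\leq\cdots$. The first word is new. For $i\geq2$, the $i$th word is new, or repeats a given word of current count $m$, with respective probabilities

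$$
\frac{\theta_i+\sigma K_{i-1}}{\theta_i+i-1}\qquad\text{and}\qquad\frac{m-\sigma}{\theta_i+i-1}. \tag{3}
$$

We call $(\theta_i)$ the schedule. We write $\mathbb P_n$ for the law of $m_n$, and $p_n$ for the probability that the $n$th word is new.

A constant schedule gives the two-parameter Chinese restaurant process. Simon's urn corresponds to $\sigma=0$ and $\theta_i=(i-1)p/(1-p)$. Taking $\sigma=0$ and $\theta_i=\theta\min\{i/n_c,(i/n_c)^\alpha\}$, with $\alpha\in(0,1)$, gives a two-stage urn whose vocabulary first grows linearly and eventually as $i^\alpha$.

## 3 Urn schemes as sampling models

### 3.1 General bound

**Theorem 1.** *For every growing restaurant and every $n\geq2$, there is $\mathbb Q_n\in\mathcal E_n$ such that, for all tables of counts $m$,*

$$
\mathbb P_n(m)\leq c_n\,\mathbb Q_n(m),\qquad c_n=1+\frac{2(\theta_n-\theta_2)}n\leq\frac{1+p_n}{1-p_n}.
$$

*In particular, $d_{\rm TV}(\mathbb P_n,\mathbb Q_n)\leq 1-1/c_n\leq2p_n$.*

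A test that has a given level under every fixed distribution $P$ also has this level under $\mathbb Q_n$, so Equation (1) follows. The Bayes factor in favor of the urn never exceeds $c_n$, whatever the data. The two laws merge in total variation whenever $\theta_n=o(n)$, as in the two-stage example above.

As an illustration, the American National Corpus data used by Ayed, Lee and Caron contain about 18 million words, of which 300,000 are distinct. A growing restaurant with this expected vocabulary and nonincreasing $p_i$ has $p_n\leq1/60$. A test at level 5% therefore has power below 5.2% against it.

**Remark 1.** The prior depends on $n$. This cannot be avoided, since $K_{n,2}$ is of order $n$ for Simon's urn and is $o(n)$ under any fixed prior. It does not weaken Equation (1), which concerns one corpus and an unknown distribution. Nothing is claimed about tests that use the order of the words.

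### 3.2 Construction of the prior

The construction has two steps. The first attaches a hidden color to each increment of the schedule. It is a variant of the Pólya urn representations cited in the introduction, in which innovations are also produced by sampling.

Set $\theta_1=\theta_2$, $a_1=\theta_1$, and $a_\ell=\theta_\ell-\theta_{\ell-1}$ for $\ell\geq2$. Take independent variables

$$
B_\ell\sim\mathrm{Beta}(a_\ell,\theta_{\ell-1}+\ell-1)\quad(\ell\geq2),\qquad G_\ell\sim\mathrm{PY}(\sigma,a_\ell,H)\quad(\ell\geq1).
$$

By convention $B_\ell=0$ if $a_\ell=0$, and $\mathrm{PY}(0,0,H)$ is a single atom with law $H$. Let $x_0=0$ and $x_\ell=\prod_{\ell<j\leq n}(1-B_j)$ for $1\leq\ell\leq n$.

**Lemma 1.** *Given $x$ and $(G_\ell)$, draw independent colors $J_i\in\{1,\ldots,i\}$ with $\Pr(J_i\leq\ell)=x_\ell/x_i$ for $\ell\leq i$, then independent words $X_i\sim G_{J_i}$. The words follow the growing restaurant (3). Given the colors, $(x_\ell-x_{\ell-1})_{\ell\leq n}$ is Dirichlet with parameters $a_\ell+N_\ell$, where $N_\ell=\#\{i:J_i=\ell\}$.*

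The colors are drawn from restrictions of one measure to nested sets. The second step compares such draws with iid draws from their average law. Han and Niles-Weed (2024) bound the $\chi^2$ divergence in this comparison for general families of laws. For nested families, the likelihood ratio turns out to be explicit and uniformly bounded.

**Lemma 2.** *Let $A_1\subset\cdots\subset A_n$ be finite sets and $\nu$ a finite measure with $S_i=\nu(A_i)>0$. Draw one point from each $\nu(\cdot\mid A_i)$, independently, and shuffle the $n$ points. With respect to $n$ iid draws from $n^{-1}\sum_i\nu(\cdot\mid A_i)$, the resulting law has density*

$$
L_n=\frac{n^n}{n!}\prod_{\ell=1}^{n-1}\frac{(D_\ell)_+}{\delta_\ell}\Big(1-\frac1{\delta_\ell}\Big)^{D_\ell-1}\ \leq\ \frac1n\sum_{i=1}^n\frac{S_n}{S_i}, \tag{4}
$$

*where $C_\ell$ is the number of points in $A_\ell$, $D_\ell=C_\ell-\ell+1$ and $\delta_\ell=\sum_{i\geq\ell}S_\ell/S_i$.*

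The prior of Theorem 1 can now be described. Reweight the law of $x$ in proportion to $\bar c(x)=n^{-1}\sum_i1/x_i$, and let

$$
P=\frac1n\sum_{\ell=1}^n(x_\ell-x_{\ell-1})\Big(\sum_{i=\ell}^n\frac1{x_i}\Big)G_\ell. \tag{5}
$$

### 3.3 Simon's urn

For Simon's urn, $p_n=p$ does not vanish, and Theorem 1 leaves room for a small advantage. The next theorem shows that whether it exists depends on $p$.

**Theorem 2.** *For Simon's urn, let $\Delta_n(p)=\inf_{\mathbb Q\in\mathcal E_n}d_{\rm TV}(\mathbb P_n,\mathbb Q)$.*

*(i) If $0<p<1/5$, then $\Delta_n(p)\to0$.*

*(ii) If $13/14\leq p<1$, then $\liminf_n\Delta_n(p)>0$.*

Informally, iid draws fluctuate more than draws from nested sets. For small $p$, the excess can be removed by making the prior less variable. For large $p$, the vocabulary size of the urn fluctuates less than sampling noise alone allows.

### 3.4 Gerlach-Altmann urn

In the urn of Gerlach and Altmann, the innovation probability depends on the current vocabulary size and decreases with it. This negative feedback is not covered by Definition 2.1.

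**Theorem 3.** *Suppose that, for $i\geq2$, the $i$th word is new with probability $\pi(K_{i-1})\in(0,1)$, and otherwise copies a uniformly chosen earlier word. Assume that, for some $c_0,\gamma>0$,*

$$
\pi(k)=c_0k^{-\gamma}\big(1+O(1/k)\big).
$$

*Let $\mathbb P_n$ be the law of $m_n$. There are $\mathbb Q_n\in\mathcal E_n$ such that $\mathbb Q_n(E_n)\to0$ implies $\mathbb P_n(E_n)\to0$, for all sequences of events $E_n$.*

Hence, if the levels of a sequence of tests of iid sampling tend to zero, so do their powers against this urn.

Gerlach and Altmann keep the innovation probability unchanged when one of finitely many core words appears. They multiply it by $1-\gamma/(j+s)$ at the $j$th non-core word. If the core words come first, this rule has the required form. If some non-core words come earlier, only an almost surely finite number of steps is affected. The law of the innovation times is then absolutely continuous with respect to the previous one, and the conclusion still holds.

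### 3.5 Networks

The same argument applies to an entire unlabeled network. Run Simon's urn for $2n$ steps, and form the directed multigraph with edges $(X_{2i-1},X_{2i})$. This is the Yule-Simon graph considered by Bloem-Reddy and Orbanz (2017). For $p<1/2$, its degree exponent $1+1/(1-p)$ ranges over $(2,3)$.

**Proposition 1.** *Let $0<p<1/2$. For each $n$, the law of the Yule-Simon graph with $n$ edges, with vertex and edge labels removed, is at most $(1-2p)^{-1}+o(1)$ times the law of a multigraph with $n$ conditionally iid edges.*

## 4 Normalized CRMs as urn schemes

In the opposite direction, the correspondence is exact. Consider an infinite-activity Lévy density of the form

$$
\rho(w)=\int_0^\infty e^{-wy}U(y)\,dy,\qquad U\geq0\text{ nondecreasing}. \tag{6}
$$

These are the Lévy densities of generalized gamma convolutions (Bondesson, 1992). The next theorem is a fixed-$n$ version, for the whole table, of the classical equivalence between contagion and heterogeneity.

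**Theorem 4.** *Under (6), the ranked counts of $n$ draws from the normalized CRM have the same law as those of a growing restaurant with $\sigma=0$ and random schedule*

$$
\theta_i=U\Big(\frac{uv_i}{1-v_i}\Big),\qquad i=1,\ldots,n,
$$

*where $u>0$ and $0<v_1<\cdots<v_n<1$ have joint density $n\,u^{-1}e^{-\psi(u)}\prod_{i=1}^n(\theta_i+i-1)$.*

**Generalized BFRY and beta prime processes.** Let $0<\alpha<1$, $\tau>\alpha$ and $\eta>0$. The two models of Ayed, Lee and Caron have Lévy density

$$
\rho(w)=\frac{\eta\,w^{-1-\alpha}}{\Gamma(1-\alpha)}\int_0^\infty e^{-wt}t^{\tau-\alpha-1}\varphi(t)\,dt,
$$

with $\varphi(t)=1_{t<1}$ for the generalized BFRY process and $\varphi(t)=e^{-t}$ for the beta prime process. Since $w^{-1-\alpha}$ is the Laplace transform of $y^\alpha/\Gamma(1+\alpha)$, Equation (6) holds with

$$
U(y)=\frac{\eta}{\Gamma(1-\alpha)\Gamma(1+\alpha)}\int_0^y(y-t)^\alpha t^{\tau-\alpha-1}\varphi(t)\,dt\ \asymp\ \begin{cases}y^\tau&\text{as }y\to0,\\ y^\alpha&\text{as }y\to\infty.\end{cases}
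$$

The two power-law exponents are thus the growth exponents of $U$ in its two stages. As the laws of the counts coincide, the double power-law of Ayed, Lee and Caron (2019, Theorem 1) carries over to these urns.

**GGP and Pitman-Yor process.** The generalized gamma process satisfies (6) with $U(y)\propto(y-1)_+^\alpha$. The PY process with positive parameters is a mixture of normalized generalized gamma processes (Pitman and Yor, 1997, Proposition 21). Its counts can therefore be generated by an urn with no discount.

## 5 Conclusion

We showed that a table of counts cannot establish that a power-law arose from one of the urns above rather than from sampling. We also showed that the double power-law models of Ayed, Lee and Caron are themselves urn schemes. Convincing evidence for these growth mechanisms has to come from other information, such as the order of the observations.

Two questions are left open. We do not know for which $p\in[1/5,13/14)$ the distance $\Delta_n(p)$ tends to zero, and neither constant is claimed to be optimal. For the Gerlach-Altmann urn we proved contiguity, but did not determine the limiting distance.

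# Appendices

## A Background on occupancy counts and contiguity

**Theorem A** (Hwang and Janson, 2008, Theorems 2.1 and 2.3). *For $n$ iid draws from a discrete distribution with weights $(w_j)$,*

$$
\mathrm{Var}\,K_n=\sum_j(e^{-nw_j}-e^{-2nw_j})-\frac1n\Big(\sum_jnw_je^{-nw_j}\Big)^2+O(1).
$$

*If this variance is positive, then $\max_k\Pr(K_n=k)\leq(2\pi\mathrm{Var}\,K_n)^{-1/2}+O(1/\mathrm{Var}\,K_n)$. The implied constants are absolute.*

Replacing Poisson by binomial probabilities changes each sum by $O(1)$. The variance formula therefore reads

$$
\mathrm{Var}\,K_n=\mathbb E\sum_j(-1)^{j+1}K_{n,j}-\frac{(\mathbb EK_{n,1})^2}{n}+O(1). \tag{7}
$$

Equation (7) and the local bound extend to distributions with a diffuse part, by splitting that part into vanishingly small atoms.

The next lemma is an elementary form of the predictable criteria for contiguity (Jacod and Shiryaev, 2003, Chapter V).

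**Lemma 3.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence of discrete variables. Let $\mathcal I$ be the sum, along the realized sequence, of the Kullback-Leibler divergences of the one-step conditional laws under $\mathsf P$ from those under $\mathsf Q$. For any event $E$ and any $M>0$,*

$$
\mathsf P(E\cap\{\mathcal I\leq M\})\leq\frac{M+\log2}{\log(1/\mathsf Q(E))}.
$$

**Proof.** Each term of $\mathcal I$ is known before its step. Let $\tilde{\mathsf Q}$ follow $\mathsf Q$ while the running sum, including the current term, is at most $M$, and follow $\mathsf P$ afterwards. Then $\mathrm{KL}(\mathsf P\|\tilde{\mathsf Q})\leq M$, and $\tilde{\mathsf Q}=\mathsf Q$ on $E'=E\cap\{\mathcal I\leq M\}$. Data processing gives $M\geq\mathsf P(E')\log(1/\tilde{\mathsf Q}(E'))-\log2$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Let $N_\ell(i)=\#\{j\leq i:J_j=\ell\}$. We claim that, given $J_1,\ldots,J_i$, the vector $((x_\ell-x_{\ell-1})/x_i)_{\ell\leq i}$ is Dirichlet with parameters $a_\ell+N_\ell(i)$. This is trivial for $i=1$.

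Suppose that it holds for $i-1$. The parameters then sum to $\theta_{i-1}+i-1$. Passing to $i$ multiplies the vector by $1-B_i$ and appends $B_i$, which is independent of $(B_j,J_j)_{j<i}$. Given $J_1,\ldots,J_{i-1}$, the new vector is therefore Dirichlet with parameters $a_\ell+N_\ell(i-1)$, $\ell\leq i$. Conjugacy gives the claim for $i$. Moreover,

$$
\Pr(J_i=\ell\mid J_1,\ldots,J_{i-1})=\frac{a_\ell+N_\ell(i-1)}{\theta_i+i-1}.
$$

Given the past colors, the past words carry no information on $x$. Different colors share no word, as $H$ is diffuse. If color $\ell$ has produced $k_\ell$ distinct words, the PY prediction rule gives weight $a_\ell+\sigma k_\ell$ to a new word and weight $m-\sigma$ to each of its words of count $m$. These weights sum to $a_\ell+N_\ell(i-1)$. Multiplying the two rules and summing over $\ell$ gives (3). ∎

### B.2 Proof of Lemma 2

Fix points $y_1,\ldots,y_n$ of positive $\nu$-mass. Let $N_\ell=C_\ell-C_{\ell-1}$, with $C_0=0$, and let $R_\ell=\sum_{i\geq\ell}1/S_i$. There are $\prod_\ell(D_\ell)_+$ ways to order the points so that the $\ell$th lies in $A_\ell$ for all $\ell$. The probabilities of $(y_1,\ldots,y_n)$ under the two laws are therefore

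$$
\frac{\prod_i\nu(y_i)}{n!}\prod_{\ell=1}^n\frac{(D_\ell)_+}{S_\ell}\qquad\text{and}\qquad\frac{\prod_i\nu(y_i)}{n^n}\prod_{\ell=1}^nR_\ell^{N_\ell}.
$$

Since $N_\ell=1+D_\ell-D_{\ell-1}$ and $D_0=D_n=1$,

$$
\prod_{\ell=1}^nR_\ell^{-N_\ell}=\prod_{\ell=1}^nR_\ell^{-1}\prod_{\ell=1}^{n-1}(R_{\ell+1}/R_\ell)^{D_\ell-1}.
$$

The formula for $L_n$ follows from $\delta_\ell=S_\ell R_\ell$, $\delta_n=1$ and $R_{\ell+1}/R_\ell=1-1/\delta_\ell$.

For integers $1\leq D\leq k$ and $t\in[1/k,1]$, we have $Dt(1-t)^D\leq(1-1/k)^k$. Indeed, for $D<k$ the maximum over $t\in[0,1]$ is $(1-1/(D+1))^{D+1}$, which increases with $D$. For $D=k$, the function decreases on $[1/k,1]$.

Both $D_\ell$ and $\delta_\ell$ are at most $k=n-\ell+1$. Hence

$$
L_n=\frac{n^n}{n!}\frac{R_1}{R_n}\prod_{\ell=1}^{n-1}\frac{(D_\ell)_+}{\delta_\ell}\Big(1-\frac1{\delta_\ell}\Big)^{D_\ell}\leq\frac{n^n}{n!}\frac{R_1}{R_n}\prod_{k=2}^n\Big(1-\frac1k\Big)^k=\frac{R_1}{nR_n},
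$$

because the last product equals $(n-1)!/n^n$. ∎

### B.3 Proof of Theorem 1

Condition on $x$, and apply Lemma 2 to the colors, with $A_i=\{1,\ldots,i\}$ and $S_i=x_i$. The law of the color counts is at most $\bar c(x)$ times their law under iid sampling. In both cases, $m_n$ is generated from the color counts in the same way. Integrating over $x$ gives $\mathbb P_n\leq\mathbb E[\bar c(x)]\,\mathbb Q_n$, where $\mathbb Q_n$ corresponds to the prior (5).

It remains to bound $u_n=n\mathbb E\bar c(x)$. We have $u_2=2$. For $i\geq3$,

$$
u_i=1+r_iu_{i-1},\qquad r_i=\mathbb E\frac1{1-B_i}=\frac{\theta_i+i-2}{\theta_{i-1}+i-2}.
$$

By induction,

$$
u_n=\theta_n+n-1+(1-\theta_2)\prod_{i=3}^nr_i.
$$

As $1\leq r_i\leq(\theta_i+1)/(\theta_{i-1}+1)$, the product lies between $1$ and $1+\theta_n-\theta_2$. Using the lower bound if $\theta_2\geq1$ and the upper bound otherwise, we obtain $u_n\leq n+2(\theta_n-\theta_2)$. Finally, $p_n\geq\theta_n/(\theta_n+n-1)$ gives $\theta_n/n\leq p_n/(1-p_n)$. ∎

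Note that this comparison does not use the laws of the $G_\ell$, but only their independence from $x$ and the colors.

### B.4 Proof of Theorem 2(i)

Let $\mathsf P_n$ be the joint law of $x$ and $N=(N_\ell)$ in Lemma 1. Let $\mathsf M_n$ be their joint law when $x$ is unchanged and the colors are iid from the average law. Then $\mathsf P_n=L_n\mathsf M_n$, with $L_n$ given by (4) and $S_i=x_i$.

Any reweighting of $\mathsf M_n$ by a function of $x$ is a sampling model. It suffices to find one under which the law of $N$ is close to its law under $\mathsf P_n$. We write $\|\cdot\|$ for the $L^1$ norm of a signed measure.

Put $\tau=1/(1-p)$. For $j\geq3$, we have $1-B_j\sim\mathrm{Beta}((j-2)\tau+1,p\tau)$, whose first parameter exceeds 2. The beta moments give

$$
\mathbb E\,x_\ell^{-r}=(n/\ell)^{rp}e^{O(1/\ell-1/n)},\qquad r=1,2. \tag{8}
$$

**Step 1: Gaussian limits.** For $s\in(0,1]$ and $\ell=\lceil ns\rceil$, define $d(s)=\int_s^1(s/t)^pdt$ and

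$$
Z_n(s)=\sqrt n\,(x_\ell-s^p),\qquad\xi_n(s)=\frac{D_\ell-\delta_\ell}{\sqrt n},\qquad Y_n(s)=\sqrt n\Big(\frac{D_\ell}n-d(s)\Big).
$$

Convergence of processes is uniform on compact subsets of $(0,1]$. The variables $\log(1-B_j)$ are independent, with mean $-p/j+O(j^{-2})$, variance $p(1-p)/j^2+O(j^{-3})$ and fourth moment $O(j^{-4})$. The functional central limit theorem gives

$$
Z_n\Rightarrow Z,\qquad Z(s)=\sqrt{p(1-p)}\,s^p\int_s^1\frac{dW_v}v,
$$

where $W$ is a Brownian motion. Linearizing $\delta_\ell=\sum_{i\geq\ell}x_\ell/x_i$ gives, jointly,

$$
Y_n-\xi_n\Rightarrow\zeta,\qquad\zeta(s)=\sqrt{p(1-p)}\int_s^1\Big(\frac sv\Big)^pd(v)\frac{dW_v}v. \tag{9}
$$

Let $F_t(s)=\min\{1,(s/t)^p\}$ and $F(s)=\int_0^1F_t(s)dt$. Under $\mathsf M_n$, given $x$, the process $\xi_n$ is an empirical process. It converges jointly with $Z_n$ to a centered Gaussian process $\xi$, independent of $Z$, with covariance

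$$
\Sigma(s,s')=F(s\wedge s')-F(s)F(s').
$$

Let $\mathsf M$ be the law of $(Z,\xi)$, and put $Y=\zeta+\xi$.

Under $\mathsf P_n$, the central limit theorem for independent indicators shows that the limit of $\xi_n$ has covariance $\int_0^1[F_t(s\wedge s')-F_t(s)F_t(s')]dt$. Write this covariance as $\Sigma-\Gamma$. For a finitely supported signed measure $\lambda$ on $(0,1)$, put $g(t)=\int F_t\,d\lambda$. Then $g'(v)=-(p/v)\int_{s<v}(s/v)^p\lambda(ds)$. Viewing $\Gamma$ as a quadratic form and using (9),

$$
\Gamma(\lambda)=\int_0^1g^2-\Big(\int_0^1g\Big)^2,\qquad\mathrm{Var}\int\zeta\,d\lambda=\frac{1-p}p\int_0^1g'(v)^2d(v)^2dv.
$$

**Step 2: the prior has enough variance.** We have $\Gamma(\lambda)=\iint(s\wedge t-st)g'(s)g'(t)\,ds\,dt$. Let $\omega(t)=(1-t)^{-3/2}$, so that

$$
\int_0^1(s\wedge t-st)\,\omega(t)\,dt=4\big(\sqrt{1-s}-(1-s)\big).
$$

The inequality $2|g'(s)g'(t)|\leq g'(s)^2\omega(t)/\omega(s)+g'(t)^2\omega(s)/\omega(t)$ then gives

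$$
\Gamma(\lambda)\leq4\int_0^1g'(s)^2(1-s)^2\big(1-\sqrt{1-s}\big)\,ds.
$$

Now $1-\sqrt{1-s}\leq s\leq s^{2p}$ and $d(s)\geq s^p(1-s)$. Therefore

$$
\Gamma(\lambda)\leq\frac{4p}{1-p}\,\mathrm{Var}\int\zeta\,d\lambda. \tag{10}
$$

The factor is smaller than one because $p<1/5$.

**Step 3: limit of the likelihood ratio.** We show that under $\mathsf M_n$, jointly with $(Z_n,\xi_n)$,

$$
L_n\Rightarrow L=\sqrt\tau\,\exp\Big(-\frac12\int_0^1\frac{\xi(s)^2}{d(s)^2}ds\Big)>0. \tag{11}
$$

Put $e_\ell=D_\ell/\delta_\ell-1$ and $k=n-\ell+1$. Given $x$, the variable $C_\ell$ is binomial with mean $\delta_\ell+\ell-1$. Hence

$$
\mathbb E[e_\ell^2\mid x]\leq\min(\delta_\ell+\ell,\,k-\delta_\ell)/\delta_\ell^2.
$$

As $\delta_\ell\geq kx_\ell$, this is at most $2/(nx_\ell)+4\ell/(nx_\ell)^2$ for $\ell\leq n/2$, and at most $(x_\ell^{-2}-x_\ell^{-1})/k$ for all $\ell$. Using the second bound for $\ell>n/2$, Equation (8) gives

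$$
\mathbb E\,e_\ell^2\leq Cn^{-1}(n/\ell)^p. \tag{12}
$$

When all $D_\ell$ are positive, Equation (4) can be written as

$$
\log L_n=\sum_{\ell<n}\big[\log(1+e_\ell)-e_\ell\big]+\sum_{\ell<n}e_\ell\Big[1+\delta_\ell\log\Big(1-\frac1{\delta_\ell}\Big)\Big]+\sum_{\ell<n}\big[f(\delta_\ell)-f(k)\big]+\frac12\log\bar c(x),
$$

where $f(\delta)=(\delta-\frac12)\log(1-1/\delta)$. Here we used $\prod_{k=2}^n(1-1/k)^{k-1}=n!/n^n$ and $\prod_{\ell<n}(1-1/\delta_\ell)^{-1}=n\bar c(x)$. We treat the four terms in turn.

1. By (12), the sum of $e_\ell^2$ over $\ell\notin[\epsilon n,(1-\epsilon)n]$ has mean $O(\epsilon^{1-p})$. Inside this range, $\sqrt n\,e_\ell$ converges to $\xi/d$. Thus all $D_\ell$ are positive with probability tending to one, and the first sum converges to $-\frac12\int\xi^2/d^2$. The integral is finite by (12) and Fatou's lemma.
2. We have $|1+\delta\log(1-1/\delta)|\leq1/(\delta-1)$ and $\delta_\ell-1\geq(n-\ell)x_\ell$. By (8), (12) and Cauchy-Schwarz, the second sum has $L^1$ norm at most $Cn^{-1/2}\sum_{\ell<n}(n/\ell)^{3p/2}/(n-\ell)$, which tends to zero.
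3. We have $|f(\delta)+1|\leq C(\delta-1)^{-2}$. By (8), the terms with $n-\ell\geq K$ contribute $O(1/K)$ in $L^1$. For each fixed $k$, $\delta_{n-k+1}\to k$ in probability. The third sum therefore vanishes in probability.
4. By Step 1 and (8), $\bar c(x)\to\int_0^1s^{-p}ds=\tau$ in probability.

This proves (11). Moreover $L_n\leq\bar c(x)$, which is bounded in $L^2$ by (8) and Minkowski's inequality. So $(L_n)$ is uniformly integrable, and under $\mathsf P_n$ the pair $(Z_n,\xi_n)$ converges in law to $\mathsf P=L\mathsf M$.

**Step 4: choice of the prior.** Fix $\epsilon>0$ and an orthonormal basis $(\phi_j)$ of $L^2(0,1)$. Let $L^{(k)}$ be proportional to $\exp(-\frac12\sum_{j\leq k}\langle\xi/d,\phi_j\rangle^2)$, with mean one under $\mathsf M$. By dominated convergence, we can choose $k$ so that $\mathbb E_{\mathsf M}|L^{(k)}-L|\leq\epsilon/2$.

Reweighting a centered Gaussian law by the exponential of a nonpositive quadratic form gives a centered Gaussian law with smaller covariance. Hence, under $L^{(k)}\mathsf M$, the process $\xi$ is independent of $Z$ and has covariance $\Sigma-\Gamma_k$, where $\Gamma_k$ has rank at most $k$ and $0\leq\Gamma_k\leq\Gamma$.

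By (10), $\Gamma_k$ defines a finite-rank form of norm less than one on the Gaussian Hilbert space spanned by $\zeta$. Diagonalizing it gives independent standard normal variables $\chi_j$ in this space, and numbers $r_j\in[0,1)$, such that

$$
\Gamma_k(\lambda)=\sum_{j\leq k}r_j\,\mathrm{Cov}\Big(\int\zeta\,d\lambda,\chi_j\Big)^2.
$$

Let $h_0(Z)$ be the density that changes the variance of each $\chi_j$ to $1-r_j$. Under both $h_0\mathsf M$ and $L^{(k)}\mathsf M$, the process $Y$ is centered Gaussian with covariance $\mathrm{Cov}(\zeta)+\Sigma-\Gamma_k$.

Approximate $h_0$ in $L^1(\mathsf M)$, within $\epsilon/2$, by a bounded Lipschitz function $h\geq0$ of finitely many coordinates of $Z$, with mean one. The laws of $Y$ under $h\mathsf M$ and $\mathsf P$ then differ by at most $\epsilon$ in norm. Our sampling model is $\mathsf Q_n\propto h(Z_n)\mathsf M_n$.

**Step 5: from the limit to the counts.** Since $L>0$ and $\xi$ is a function of $(Z,Y)$, there is a bounded Lipschitz function $\Phi$ of finitely many coordinates with $\mathbb E_{\mathsf M}|h(Z)-L\,\Phi(Z,Y)|\leq\epsilon$. By Step 3,

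$$
\limsup_n\|\mathsf Q_n-\Phi(Z_n,Y_n)\mathsf P_n\|\leq\epsilon. \tag{13}
$$

By Lemma 1, under $\mathsf P_n$ and given $N$, the $x_\ell$ are the partial sums of a Dirichlet vector. The partial sums of its parameters are $\Theta_\ell=\theta_\ell+C_\ell=\tau(\ell-1)+D_\ell$ for $\ell\geq2$. Thus $\Theta_n\sim\tau n$. Since $s+d(s)/\tau=s^p$,

$$
\Theta_\ell/\Theta_n=s^p+\frac{Y_n(s)}{\tau\sqrt n}+O(1/n).
$$

The central limit theorem for Dirichlet vectors now gives

$$
\mathbb E_{\mathsf P_n}[\Phi(Z_n,Y_n)\mid N]-\bar\Phi(Y_n)\to0
$$

in probability. Here $\bar\Phi(y)$ is the mean of $\Phi(z,y)$ for $z(s)=y(s)/\tau+\mathbb B(s^p)/\sqrt\tau$, with $\mathbb B$ a Brownian bridge. In particular, $\bar\Phi(Y)=\mathbb E_{\mathsf P}[\Phi\mid Y]$.

By (13), the laws of $N$ under $\mathsf Q_n$ and $\mathsf P_n$ differ in norm by at most $\epsilon+\mathbb E_{\mathsf P}|\bar\Phi(Y)-1|+o(1)$. The expectation is the norm of the difference between the $Y$-marginals of $\Phi\mathsf P$ and $\mathsf P$. Each of these is within $\epsilon$ of the $Y$-marginal of $h\mathsf M$. The total is at most $3\epsilon+o(1)$, and $\epsilon$ is arbitrary. ∎

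### B.5 Proof of Theorem 2(ii)

Let $\tau=1/(1-p)\geq14$ and $z\sim\mathrm{Beta}(1,\tau)$. In Simon's urn, $K_n-1$ is binomial with parameters $(n-1,p)$. Also, $K_{n,j}/n\to\mu_j=p\,\mathbb E[(1-z)z^{j-1}]$ in probability (Simon, 1955; Pachon, Polito and Sacerdote, 2016). As $\sum_j\mu_j=p$, it follows that

$$
\frac1n\sum_j(-1)^{j+1}K_{n,j}\to\mu_*=p-2p\,\mathbb E\frac z{1+z}.
$$

Put $v=\mu_*-\mu_1^2$. Using $\mu_1=p\tau/(\tau+1)$ and $z/(1+z)\leq z-z^2+z^3$,

$$
v-p(1-p)=\frac{p^2(2\tau+1)}{(\tau+1)^2}-2p\,\mathbb E\frac z{1+z}\geq\frac{p\,(\tau^3-12\tau^2-23\tau-6)}{\tau(\tau+1)^2(\tau+2)(\tau+3)}>0.
$$

Let $E_n$ be the event that $|K_n-pn|\leq\epsilon\sqrt n$, and that $K_{n,1}/n$ and $n^{-1}\sum_j(-1)^{j+1}K_{n,j}$ are within $\epsilon$ of $\mu_1$ and $\mu_*$ respectively. Then

$$
\lim_n\mathbb P_n(E_n)=\frac{2\epsilon}{\sqrt{2\pi p(1-p)}}+O(\epsilon^3).
$$

Now sample iid from a fixed distribution. By the Efron-Stein inequality, both normalized statistics have variance $O(1/n)$. If either mean is more than $2\epsilon$ from its target, then $E_n$ has probability $O(1/n)$. Otherwise, Equation (7) gives $\mathrm{Var}\,K_n\geq(v-6\epsilon)n-O(1)$. By Theorem A, $E_n$ then has probability at most $2\epsilon/\sqrt{2\pi(v-6\epsilon)}+o(1)$.

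These bounds are uniform in the distribution, so the last one holds for every $\mathbb Q\in\mathcal E_n$. For small $\epsilon$, its limit is strictly below $\lim_n\mathbb P_n(E_n)$. ∎

### B.6 Proof of Theorem 3

In a sampling model some words go unobserved, whereas every word created by the urn is seen. We therefore add unobserved "ghost" words to the first half of the text, and remove the feedback from the second half.

Let $\alpha=1/(1+\gamma)$, $k_i=(c_0i/\alpha)^\alpha$, $\bar\pi_i=c_0k_i^{-\gamma}=\alpha k_i/i$ and $n_0=\lfloor n/2\rfloor$. Let $\mathcal A$ be the set of innovation times. In this proof, $C_\ell$ is the number of $i\leq n$ such that $X_i$ first appeared by time $\ell$, and $N_\ell=C_\ell-C_{\ell-1}$. Define

$$
\bar C_\ell=n\exp\Big(-\sum_{\ell<j\leq n}\bar\pi_j/j\Big),\qquad q_\ell=(\ell-1)/\bar C_\ell.
$$

Then $\bar C_\ell\asymp n$ uniformly in $\ell$. For $n$ large, $q_\ell\leq2/3$ for all $\ell\leq n_0$.

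**Step 1: estimates for the urn.** The time of the $k$th innovation is a sum of independent geometric variables. It has mean $(\alpha/c_0)k^{1+\gamma}+O(k^\gamma)$ and variance $O(k^{2\gamma+1})$. Applying Kolmogorov's inequality along dyadic scales and inverting gives

$$
K_i-k_i=O(i^{1/2})\ \text{ a.s.},\qquad\max_{n_0\leq i\leq n}|K_i-k_i|=O_P(n^{\alpha/2}). \tag{14}
$$

Let $\ell\in\mathcal A$ with $\ell\geq2$. The copies of the words born by time $\ell$ follow a Pólya urn started from $\ell$ balls. Given $\mathcal A$ and $(C_j)_{j\geq\ell}$, the count $N_\ell$ is thus one part of a uniform composition of $C_\ell$ into $\ell$ positive parts. It has mean $C_\ell/\ell$, variance at most $(C_\ell/\ell)^2$, and hazard

$$
\Pr(N_\ell=j\mid N_\ell\geq j)=\frac{\ell-1}{C_\ell-j},\qquad j\geq1. \tag{15}
$$

Put $\mu_\ell=n\prod_{j\in\mathcal A,\,\ell<j\leq n}(1-1/j)$. By (14) and summation by parts, $\log(\mu_\ell/\bar C_\ell)=O(\ell^{-1/2})$ almost surely, uniformly in $n$. Given $\mathcal A$, the ratio $C_\ell/\mu_\ell$ is a martingale as $\ell$ decreases from $n$. It starts at 1, and its increment at $j$ has variance $O(j^{-2})$. Fix $\beta\in(\alpha/2,1/2)$. Doob's inequality along dyadic scales gives the first of the two bounds

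$$
\max_{\ell\leq n}\ell^\beta|C_\ell/\bar C_\ell-1|=O_P(1),\qquad n/C_1=O_P(1). \tag{16}
$$

For the second, take a large fixed $\ell$, so that $C_\ell\geq n/2$ with high probability. Then note that $C_1$ is at least one part of a uniform composition of $C_\ell$ into $\ell$ parts.

**Step 2: ghosts.** Extend the urn to a law $\mathsf P^0$ as follows. Let $\pi=\pi(K_{\ell-1})$. Given the past, a time $\ell\in\{2,\ldots,n_0\}$ is an innovation with probability $\pi$, a ghost with probability $\min\{\pi q_\ell/(1-q_\ell),1-\pi\}$, and neither otherwise. Ghosts do not affect the text. Let $\Lambda$ be the set of innovation and ghost times up to $n_0$, and put

$$
\hat K_\ell=\sum_{j\in\Lambda,\,j\leq\ell}(1-q_j).
$$

Define a second law $\mathsf P^1$, with the same copying rule:

- A time $\ell\in\{2,\ldots,n_0\}$ joins $\Lambda$ with probability $\min\{\hat\pi/(1-q_\ell),1\}$, where $\hat\pi=\pi(\lceil\hat K_{\ell-1}\rceil)$.
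- Each $\ell\in\Lambda$ is independently a ghost with probability $q_\ell$, and an innovation otherwise.
- Each time $i>n_0$ is independently an innovation with probability $\bar\pi_i$.

Let $\mathcal I_1$ be the sum in Lemma 3 for the pair $(\mathsf P^0,\mathsf P^1)$. We show that it is tight under $\mathsf P^0$.

By (14), we may stop the process when $K_\ell/k_\ell$ leaves a large compact subset of $(0,\infty)$. Before that time, $\pi q_\ell=O(\ell^\alpha/n)$, so the minimum in $\mathsf P^0$ is attained by its first term for large $n$. The expected number of ghosts up to time $\ell$ is $O(\ell^{1+\alpha}/n)$. Markov's inequality along dyadic scales gives

$$
\max_{\ell\leq n_0}\ell^{-\alpha}|\Lambda\cap[1,\ell]|=O_P(1). \tag{17}
$$

Since $K_\ell/3\leq\hat K_\ell\leq|\Lambda\cap[1,\ell]|$, we may also assume that $\hat K_\ell\asymp\ell^\alpha$. Then $\hat\pi\asymp\pi\asymp\ell^{\alpha-1}$, and $\hat\pi/(1-q_\ell)$ is bounded away from one for large $n$.

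The difference $K_\ell-\hat K_\ell$ is a martingale whose increments have conditional variance $\pi q_\ell$. Its second moment is thus $O(\ell^{1+\alpha}/n)$. Bounding Kullback-Leibler divergence by $\chi^2$ divergence, step $\ell\leq n_0$ contributes at most

$$
C\frac{(\pi-\hat\pi)^2}{\hat\pi}\leq C'\ell^{-1-\alpha}\big(1+(K_{\ell-1}-\hat K_{\ell-1})^2\big).
$$

The right-hand side has mean $O(\ell^{-1-\alpha}+1/n)$, and these means have a bounded sum over $\ell\leq n_0$. Similarly, step $i>n_0$ contributes at most $Cn^{-1-\alpha}(1+(K_{i-1}-k_i)^2)$. These terms have a tight sum by (14). Hence $\mathcal I_1$ is tight.

**Step 3: the early words as a sample.** Under $\mathsf P^1$, the total $C_{n_0}$ and the counts of the words born after $n_0$ are independent of $\Lambda$ and of the ghosts. Condition on these quantities and on $\Lambda$. The remaining counts can be generated by visiting $\ell\in\Lambda\setminus\{1\}$ in decreasing order and handing out the $C_{n_0}$ occurrences one at a time. The first word receives what is left.

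Suppose that $r$ occurrences are unassigned. The visit to $\ell$ stops with probability $q_\ell$ if $\ell$ has received nothing. By (15), it stops with probability $(\ell-1)/r$ otherwise.

Let $\mathsf P^2$ be the law obtained when both probabilities are replaced by $b_\ell/(b_\ell+r)$, where $b_\ell=\bar C_\ell q_\ell/(1-q_\ell)$. This is the hazard of the beta-binomial law with parameters $(1,b_\ell)$. Under $\mathsf P^2$, the early counts are therefore those of $C_{n_0}$ iid draws from the weights

$$
V_\ell\prod_{j\in\Lambda,\,j>\ell}(1-V_j),\qquad\ell\in\Lambda, \tag{18}
$$

where $V_1=1$ and the other $V_\ell\sim\mathrm{Beta}(1,b_\ell)$ are independent.

Let $\mathcal I_2$ be the sum in Lemma 3 for the pair $(\mathsf P^1,\mathsf P^2)$ and this order of generation. It is a function of $\Lambda$ and $(N_\ell)$, and we show that it is tight under $\mathsf P^0$. With $y=r/\bar C_\ell$, the three stopping probabilities are

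$$
q_\ell,\qquad\frac{q_\ell}y,\qquad\frac{q_\ell}{q_\ell+(1-q_\ell)y}.
$$

We have $C_{\ell-1}\leq r\leq C_\ell$. By (16), uniformly over all decisions, $y$ and $1/y$ are $O_P(1)$ and $|y-1|=O_P(1)\ell^{-\beta}$. Each of the $N_\ell+1$ decisions at $\ell$ thus contributes at most $O_P(1)\,q_\ell\ell^{-2\beta}$. Since $\mathbb E[N_\ell\mid\mathcal A,\Lambda]\leq n/\ell$ and $q_\ell=O(\ell/n)$,

$$
\mathcal I_2=O_P(1)\sum_{\ell\in\Lambda}\ell^{-2\beta}=O_P(1),
$$

by (17) and $2\beta>\alpha$.

**Step 4: conclusion.** Consider the restaurant with $\sigma=0$, $\theta_i=0$ for $i\leq n_0$, and $\theta_i=(i-1)\bar\pi_i/(1-\bar\pi_i)$ for $i>n_0$. This schedule is nondecreasing as soon as $\bar\pi_{n_0}<\alpha$, and $\theta_n=o(n)$. The counts under $\mathsf P^2$ are obtained from the construction of Lemma 1 for this restaurant, with $G_1$ replaced by an independent measure with weights (18). By Appendix B.3, their law is at most $(1+o(1))\mathbb Q_n$ for some $\mathbb Q_n\in\mathcal E_n$.

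If $\mathbb Q_n(E_n)\to0$, then $\mathsf P^2(E_n)\to0$. Two applications of Lemma 3 give $\mathsf P^0(E_n\cap\{\mathcal I_2\leq M\}\cap\{\mathcal I_1\leq M\})\to0$ for every $M$. As both sums are tight under $\mathsf P^0$, we conclude that $\mathbb P_n(E_n)\to0$. ∎

### B.7 Proof of Proposition 1

Use Lemma 1 with $2n$ draws. Given $x$, the pairs $(J_{2i-1},J_{2i})$ are independent. They are drawn from the restrictions of one product measure to the nested sets $\{1,\ldots,2i-1\}\times\{1,\ldots,2i\}$, which have masses $S_i=x_{2i-1}x_{2i}$. The law of the unlabeled graph depends only on the unordered collection of these pairs.

As in Appendix B.3, Lemma 2 bounds this law by a constant times that of a graph with conditionally iid edges. By (8), which holds for all $p\in(0,1)$, the constant is at most

$$
\frac1n\sum_{i=1}^n\mathbb E\,x_{2i-1}^{-2}\ \longrightarrow\ \int_0^1s^{-2p}ds=\frac1{1-2p}.\qquad∎
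$$

### B.8 Proof of Theorem 4

Put $\vartheta_u(v)=U(uv/(1-v))$. By (6) and the substitution $y=uv/(1-v)$,

$$
u^m\kappa(m,u)=m!\int_0^\infty\frac{u^mU(y)}{(y+u)^{m+1}}dy=(m-1)!\int_0^1\vartheta_u(v)\,m(1-v)^{m-1}dv.
$$

The last integral is the mean of $\vartheta_u$ at the minimum of $m$ independent uniform variables. By (2), a partition $\Pi$ of $\{1,\ldots,n\}$ therefore has probability

$$
\frac1{\Gamma(n)}\int_0^\infty\frac{e^{-\psi(u)}}u\int_{(0,1)^n}\prod_{I\in\Pi}(|I|-1)!\;\vartheta_u\Big(\min_{i\in I}v_i\Big)\,dv\,du.
$$

Sum over the partitions with given ranked block sizes. The integrand becomes symmetric in $v$, so we may restrict the integral to $v_1<\cdots<v_n$ and multiply by $n!$. The product then equals $\prod_{I\in\Pi}(|I|-1)!\,\theta_{\min I}$.

By (3), this is $\prod_{i=1}^n(\theta_i+i-1)$ times the probability of $\Pi$ in the growing restaurant with $\sigma=0$ and schedule $(\theta_i)_{i\geq2}$. This proves the mixture formula. Summing over all block sizes shows that the mixing density integrates to one. ∎
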